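# Mass Production of Arbitrary Qudit Unitaries and Measurements via Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring a $d$-dimensional system in a generic basis takes about $d^2$ gates, and an experiment pays this on every copy. Shadow tomography with dense dual bases avoids the cost by allowing only two-level measurements, but its variance can grow linearly with $d$. We show that the cost of an unrestricted measurement can instead be shared among the copies. For every $\eta>0$, any unitary on $\mathbb C^d$ can be applied to $N$ registers, in an arbitrary joint state, with $\tilde O((N+d^2)d^{\omega-2+\eta})$ gates. Here $\omega$ is the matrix multiplication exponent, and $\tilde O$ hides polylogarithmic factors, including the dependence on the error. Once $N$ exceeds a polynomial in $d$ that depends on $\eta$, the cost per copy falls to $\tilde O(d^{\gamma+\eta})$, where $\gamma=(\omega-2)/(\omega-1)$. Published bounds give $\gamma<0.272$, and the recently announced $\omega\le9/4$ gives $\gamma\le1/5$. Earlier methods cost at least $\sqrt d$ per copy. The same rate holds for every channel on $\mathbb C^d$ and every measurement with polynomially many outcomes. Conversely, a faster programmable circuit for $N=d^2$ would give an equally fast quantum algorithm for multiplying unitary matrices to constant relative error.

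---

*Introduction—*The cost of reading out a quantum state is the number of shots multiplied by the work done per shot. For an observable $O$, the direct procedure rotates each copy into the eigenbasis of $O$ and measures. It has variance at most $\|O\|^2$ for every state and returns the full outcome distribution. However, a generic rotation needs about $d^2$ gates [1].

Classical shadows replace this rotation by a cheap random one and move the work into post-processing [2]. Wang's dense dual bases shadow tomography (DDB-ST) makes both stages cheap by measuring only superpositions of two basis states [3]. The price is a worst-case variance of order $d\operatorname{tr}(O^2)$. Reference [3] gives the difficulty of implementing $O$ as one reason for accepting this price. This raises the question of how much work per shot an unrestricted measurement really needs.

Since all shots use the same rotation, the relevant quantity is the cost of $U^{\otimes N}$. This is the *mass production* problem, studied for Boolean functions by Uhlig [4] and for unitaries by Kretschmer [5]. For a Boolean function, sorting lets many inputs share one truth table, and the cost per input becomes polylogarithmic in the table size. Quantum table lookups can be shared in the same way [6,7]. No comparable result is known for general unitaries.

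In this work, we reduce the mass production of unitaries to matrix multiplication. The resulting cost per copy is polynomially smaller than that of earlier methods (Table I). If $\omega=2$, it is smaller than every fixed power of $d$.

| Method | Gates for $U^{\otimes N}$ | Per copy, large $N$ |
|---|---|---|
| Separate synthesis [1] | $O(Nd^2)$ | $d^2$ |
| Kretschmer [5] | $O(d^2)$ for $N=d^{o(1/\log\log d)}$ | $d^{2-o(1)}$ |
| Sun [8] | $\tilde O(d^2+Nd)$ | $d$ |
| Rosenthal [9] with shared lookups [6] | $\tilde O((N+d^2)\sqrt d)$ | $d^{1/2}$ |
| Theorem 1(a) | $\tilde O((N+d^2)d^{\omega-2+\eta})$ | $d^{1/4+\eta}$ |
| Theorem 1(b) | $\tilde O((N+d^k)d^{\gamma+\eta})$ | $d^{1/5+\eta}$ |

**Table I.** Cost of applying an arbitrary unitary to $N$ qudits. The last two entries use the preprint bound $\omega\le9/4$ [10]. The published bound $\omega<2.372$ [11] gives exponents $0.372$ and $0.272$.

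*Limitations of shared lookups—*With a table of $U$, the map $|x\rangle\mapsto|x\rangle\otimes U|x\rangle$ is cheap. The difficulty is to erase $x$. Rosenthal does so with $O(\sqrt d)$ rounds of amplitude amplification, and shows that this is optimal for one copy when $U$ is accessed only through that map [9]. Sharing each round's lookups among the copies gives the fourth row of Table I, which is the strongest benchmark we know for large $N$.

In that approach the copies share a table but are otherwise processed separately. Our circuits encode the copies jointly.

*Packing copies into a dense array—*We count one- and two-qubit gates with arbitrary connectivity, including all classical arithmetic.

**Definition 1 (Programmable rotation).** $\mathrm{Rot}(d,N)$ is the operation $|u\rangle|\psi\rangle\mapsto|u\rangle\,U^{\otimes N}|\psi\rangle$. Here $\psi$ is any state of $N$ qudits, and the control string $u$ lists the entries of $U\in\mathrm U(d)$ to logarithmically many bits. The control may be in superposition.

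**Theorem 1 (Mass production).** *Let $\gamma=(\omega-2)/(\omega-1)$. For every $\eta>0$ there is a constant $k$ such that $\mathrm{Rot}(d,N)$ can be implemented within operator-norm error $\delta$, with ancillas restored, using*

*(a) $\tilde O\big((N+d^2)\,d^{\omega-2+\eta}\big)$ gates, or*

*(b) $\tilde O\big((N+d^k)\,d^{\gamma+\eta}\big)$ gates.*

*The notation $\tilde O$ hides a power of $\log(Nd/\delta)$ that depends only on $\eta$.*

The complete proofs are in the Supplemental Material. We describe the construction here.

Regard $N$ qudits as a $d\times N$ array of bosonic modes with one particle in each column. In the position representation, a real rotation $U$ acts on the array as $X\mapsto UX$. This is a matrix product, but the array is almost empty.

Schur–Weyl duality allows a denser array. A random batch of $t$ qudits lies almost entirely in Young diagrams with $\tilde O(\sqrt t)$ rows, so it can be stored in $\tilde O(\sqrt t)$ columns by an encoding that commutes with $U$. Counting of this kind underlies quantum color coding [12] and gate superreplication [13]. Related maps appear in random purification [14] and random dimension reduction [15].

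A circuit for the encoding of unspecified polynomial size would not help, because we need far less than $\sqrt d$ gates per qudit. The next lemma supplies the required speed. The *height* of a Young diagram is its number of rows.

**Lemma 1 (Halving the dimension).** *Let $M$ be a multiple of four. There is a circuit on $t$ registers of dimension $M$, plus ancillas, with the following properties. It acts on the registers only through $O(\log(Mt/\delta))$ calls to $\mathrm{Rot}(M,t)$ and uses $\tilde O(M^{\omega+\eta})$ other gates. It maps every state supported on diagrams of height at most $M/4$ to within $\delta$ of $(\mathbb C^{M/2})^{\otimes t}\otimes\text{ancillas}$.*

The circuit repeats a measurement whose Kraus operators are tensor powers of Gaussian matrices, up to a factor depending only on the diagram. A long product of these matrices drives all $t$ registers into a common subspace, which the ancillas record. Each repetition needs only one programmable rotation.

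We apply Lemma 1 to the column indices, for which $M=\tilde O(\sqrt t)$. Thus a rotation in dimension $d$ reduces to rotations in a smaller dimension, and the construction is recursive.

*Complexity comparison—*Suppressing $\eta$ and logarithms, packing batches of $t$ qudits costs $t^{(\omega-2)/2}$ per qudit and leaves an array of size $d\times N/\sqrt t$.

For $N\approx d^2$ we choose $\sqrt t$ just below $d$. The array is then nearly square, which gives part (a). For much larger $N$ the array is long, and rectangular matrix multiplication costs nearly $d$ per column [16]. The cost per qudit becomes

$$
t^{(\omega-2)/2}+d/\sqrt t .
$$

Choosing $\sqrt t=d^{1/(\omega-1)}$ gives part (b).

At $N=d^2$, the appearance of matrix multiplication is not an accident of the method.

**Proposition 1 (Converse).** *Suppose $\mathrm{Rot}(d,d^2)$ can be implemented with $\tilde O(d^\tau)$ gates for all $d$, where $\tau\ge2$. Then for each fixed $\epsilon>0$, a quantum circuit with $\tilde O(d^\tau)$ gates takes the entries of two $d\times d$ unitaries $A,B$ and, with probability at least $2/3$, outputs a matrix $C$ with $\|C-AB\|_F\le\epsilon\|AB\|_F$.*

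We know of no algorithm for this approximate product with exponent below $\omega$.

*Applications to measurement—*The rate in Theorem 1(b) extends to general instruments. The number of outcomes affects only the batch size and the logarithmic factors.

**Theorem 2 (Arbitrary measurements and channels).** *For every $\eta>0$ there is a constant $k$ with the following property. Let $V_1,\dots,V_K$ be $d\times d$ matrices with $\sum_yV_y^\dagger V_y=I$, and let $V=\sum_y|y\rangle\otimes V_y$. Then $V^{\otimes N}$ has a circuit of error $\delta$ with*

$$
\tilde O\big((N+Kd^k)\,d^{\gamma+\eta}\big)
$$

*gates, where $\tilde O$ hides a power of $\log(NKd/\delta)$.*

This covers every $K$-outcome POVM. It also covers every channel on $\mathbb C^d$, since $d^2$ Kraus operators suffice.

In particular, let $O$ be any observable whose eigenbasis has been precomputed. For any state $\rho$, we obtain $N$ shots of $O$ with $\tilde O((N+d^k)d^{\gamma+\eta})$ gates. Taking $N=O(\|O\|^2/\epsilon^2)$ estimates $\operatorname{tr}(\rho O)$ to accuracy $\epsilon$. No bound on $\operatorname{tr}(O^2)$ and no flatness of $\rho$ is needed.

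For $\operatorname{tr}(O^2)\le1$, this replaces the worst-case cost $d/\epsilon^2$ of DDB-ST by $\tilde O(d^{\gamma+\eta}/\epsilon^2)$ when $\epsilon\le d^{-k/2}$. There is no gain at constant precision. Unlike a shadow protocol, the procedure also depends on $O$ and needs joint control of the copies.

*Conclusion and discussion—*We have shown that, in polynomially large batches, every qudit unitary or channel costs $\tilde O(d^{\gamma+\eta})$ gates per copy. The result is asymptotic, and it inherits the large constants of fast matrix multiplication. It does not speed up a single application of $U$.

Two questions remain. First, can the cost per copy be made polylogarithmic, as it is for Boolean functions? Proposition 1 is no obstacle when $N\gg d^2$. In the other direction, any lower bound $d^{\Omega(1)}$ per copy for all large batches would prove $\omega>2$. Second, can the packing be carried out with little more memory than the copies themselves occupy? Our circuits keep the ancillas from every round until the packing is undone.

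---

# Supplemental Material

## I. Conventions and standard tools

Fix $\alpha>\omega$, so that $\alpha>2$. Let $L=\lceil C\log(Nd/\delta)\rceil\ge8$ for a large constant $C$. The same $L$ is used at every depth of the recursion, and $\tilde O$ hides powers of $L$. All dimensions and register counts below are at most $(NdL)^{O(1)}\le2^L$.

An error is *negligible* if it is at most $(NdL)^{O(1)}2^{-\Omega(L)}$. Circuit errors are measured in operator norm, with ancillas starting in $|0\rangle$, so they add under composition. The final circuit has $(NdL)^{O(1)}$ components, each with negligible error. Its total error is therefore at most $\delta$ when $C$ is large.

A control string is a matrix $u$ with $O(L)$-bit entries satisfying $\|u^\dagger u-I\|_F\le2^{-C_0L}$, and it represents its polar factor. The absolute constant $C_0$ is fixed in Sec. III. Whenever we compute a control string, we test this inequality and substitute $I$ if it fails.

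**Arithmetic.** Let $\mathrm{mm}(d,s)$ be the gate count for multiplying a $d\times d$ matrix by a $d\times s$ matrix, with $\operatorname{poly}(L)$-bit entries. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [17], so

$$
\mathrm{mm}(d,s)=\tilde O\big((1+s/d)\,d^\alpha\big). \tag{1}
$$

Lotti and Romani [16] showed that for every $\eta'>0$ there is $\kappa\ge1$ such that a $d\times d$ by $d\times d^\kappa$ product takes $O(d^{\kappa+1+\eta'})$ operations. Hence

$$
\mathrm{mm}(d,s)=\tilde O(s\,d^{1+\eta'})\qquad\text{for }s\ge d^\kappa. \tag{2}
$$

Let $H>0$ be an $M\times M$ matrix with $\|H\|,\|H^{-1}\|\le2^{\operatorname{poly}(L)}$. Newton's iteration $Y\mapsto Y(3I-HY^2)/2$, started at a small multiple of $I$, gives $H^{-1/2}$ to $\operatorname{poly}(L)$ bits in $\operatorname{poly}(L)$ steps. Each step amplifies rounding errors by at most $2^{\operatorname{poly}(L)}$, so $\operatorname{poly}(L)$ working bits suffice. Square roots, inverses and polar factors of matrices with such condition numbers therefore cost $\tilde O(M^\alpha)$ gates.

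**Sorting.** Reversible sorting networks permute $t$ short registers, controlled on a list of keys, with $\tilde O(t)$ gates. They also perform $t$ lookups in a table of size $K$ with $\tilde O(t+K)$ gates [6]. An injection can be applied in place if both it and its inverse have small circuits.

**Hermite transform.** We use the following theorem of Jain, Iyer, Somma, Bao and Jordan [18]. For any $n_0$ and $\epsilon$, a circuit with $\operatorname{polylog}(n_0/\epsilon)$ gates coherently maps $|n\rangle$, $n<n_0$, to the $n$th Hermite function, within error $\epsilon$. The function is sampled on a centered grid of $2^b$ points with spacing $\sqrt{2\pi/2^b}$, where $n_0\le2^b\le\operatorname{poly}(n_0/\epsilon)$. Increasing $n_0$ makes the grid as fine as we wish. The case $n=0$ prepares the vacuum.

**Representation theory.** We use standard facts from [19,20]. On $(\mathbb C^M)^{\otimes t}$, define

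$$
\Omega_t=\sum_{\pi\in S_t}M^{\mathrm{cyc}(\pi)}\pi,\qquad J_t=\sum_{i<t}(i\ t).
$$

Then $\Omega_t=(\Omega_{t-1}\otimes I)(M+J_t)$, and the factors commute. On the isotypic component of a diagram $\lambda$,

$$
\Omega_t=\Omega_\lambda:=\prod_{(i,j)\in\lambda}(M+j-i)>0,\qquad J_t\ge1-\operatorname{height}(\lambda). \tag{3}
$$

A *Gaussian matrix* has independent standard complex Gaussian entries. For an $M\times M$ Gaussian matrix $A$, Wick's formula gives $\mathbb E(A^\dagger A)^{\otimes t}=\Omega_t$.

The next lemma is known [21]. We include a short proof.

**Lemma S1.** *The isometry taking a sorted list of $t$ letters of $O(L)$ bits to the uniform superposition of its distinct arrangements costs $\tilde O(t)$ gates. Consequently, $\mathrm{Sym}^t(\mathbb C^K)$ can be converted to and from $K$ occupation numbers with $\tilde O(t+K)$ gates.*

*Proof.* For a word $w$ and a binary prefix $v$, let $z_v$ list, in order, the next bit of every letter of $w$ that begins with $v$. The arrangements of a fixed multiset correspond bijectively to the choices of strings $z_v$ with prescribed lengths and weights. For each prefix length, these strings have $t$ bits in total. Converting between $w$ and $(z_v)$ takes one stable sort per prefix length.

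Given the sorted list, prepare all the $z_v$ in uniform superposition by scanning their bits. Rotate each bit so that it equals $1$ with probability (ones remaining)/(positions remaining). The counters are functions of the list and of earlier bits, so they can be erased afterwards. Convert to $w$, and erase the list by sorting $w$.

Sorted lists and occupation numbers are interconverted by sorting and prefix sums. ∎

## II. Simulating continuous variables on a grid

We design several subroutines for wave functions $\Psi\in L^2(\mathbb R^n;\mathcal H)$, where $n\le2^L$ and $\mathcal H$ contains all other registers. The variables are grouped into real, complex or Hermitian matrix registers, with orthonormal coordinates for the Frobenius norm. The vacuum is proportional to $e^{-|x|^2/2}$. Define the *energy*

$$
E(\Psi)=\big(\|\,|x|\Psi\|^2+\|\nabla\Psi\|^2\big)^{1/2}.
$$

A *step* is one of the following operations.

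1. The Fourier transform $\mathcal F$, with kernel $(2\pi)^{-1/2}e^{-ipx}$ in each variable, or its inverse, on some of the variables.
2. Multiplication by a function $w(x)$ whose values are unitaries on $\mathcal H$. We require $\|\nabla w\|\le R^{O(1)}$ on $D_R$ for all $R\ge2^L$. Here $D_R=\{|x|\le R,\ \sigma_{\min}(A)\ge1/R\}$ for some square matrix register $A$. The condition on $A$ may be absent.

Put $h=\sqrt{2\pi/2^b}$. We identify states of $b$ qubits per variable with step functions on the centered grid of spacing $h$. The grid version of a step is the discrete Fourier transform, or multiplication by $w$ at the grid points.

**Lemma S2.** *Apply a constant number of steps to a unit vector of energy $2^{O(L)}$. For every $b$ exceeding a sufficiently large multiple of $L$, the grid versions reproduce the output within $2^{-L}$. It suffices to evaluate each $w$ to $O(L)$ bits on $D_R$, for some $R=2^{O(L)}$, and to use any unitary elsewhere.*

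*Proof.* Let $\Psi$ have norm at most one and energy at most $E$, where $E\ge1$. By the Poincaré and Markov inequalities, $\Psi$ is within $O(hE)$ of its projection onto the grid.

*Fourier steps.* These preserve energy. Consider one variable at a time. Project $\Psi$ onto the grid in this variable and truncate to $|x|\le R$. The result $\Psi'$ is within $O(E(h+1/R))$ of $\Psi$. Set

$$
g(p)=(2\pi)^{-1/2}h\sum_j\Psi'(hj)e^{-iphj}.
$$

The discrete transform of $\Psi'$ has values $g(hk)$, while $\mathcal F\Psi'(p)=g(p)\sin(hp/2)/(hp/2)$. We have $\|g(p)\|=O(R^{1/2})$ and $\|g'(p)\|=O(R^{3/2})$. So, for $hR\le1$, the two transforms differ by $O(hR^2)$ in $L^2([-R,R])$.

Take $R=h^{-1/3}$. Outside this interval, $\mathcal F\Psi'$ has norm $O(Eh^{1/3})$. Both transforms are unitary, so the discrete one has squared norm $O(Eh^{1/3})$ there. The error per variable is $O(E^{1/2}h^{1/6})$.

*Multiplication steps.* On every line, $\sup\|f\|^2\le2\|f\|_2\|f'\|_2$. Hence a set that meets each line in a fixed direction in length at most $\xi$ carries weight at most $2\xi E$. The same holds if the direction depends on variables that are held fixed.

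Let $A$ be $M\times M$. If $A$ is Hermitian, the set $\sigma_{\min}(A)<1/R$ meets lines in the direction of $I$ in length at most $2M^{3/2}/R$. If $A$ is unrestricted, this condition forces some row to lie within $\sqrt M/R$ of the span of the others. With those other rows fixed, one coordinate of the row is confined to an interval of length $2\sqrt M/R$. In both cases the weight outside $D_R$ is at most $2^{O(L)}E^2/R$.

On $D_R$, rounding to the grid changes $w$ by at most $hR^{O(1)}$. So the grid step is accurate if we first choose $R=2^{O(L)}$ large and then $h$ small.

Finally, choose an $O(R)$-Lipschitz cutoff $\chi$ that equals one on $D_R$ and vanishes outside $D_{2R}$. Then $\chi w\Psi$ is close to $w\Psi$ and has energy $(RE)^{O(1)}$. Continue the argument with this vector. There are only constantly many steps, so all energies remain $2^{O(L)}$. ∎

The following standard constructions each take a constant number of steps. The linear map $\mathcal L$ may depend on other registers.

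**Shears.** The substitution $(x,y)\mapsto(x,y+\mathcal Lx)$ is the phase $e^{-ip\cdot\mathcal Lx}$ in the Fourier basis of $y$.

**Orthogonal maps.** For orthogonal $\mathcal L$, three shears give

$$
(x,y)\mapsto(x,y+\mathcal Lx)\mapsto(-\mathcal L^Ty,\,y+\mathcal Lx)\mapsto(-\mathcal L^Ty,\,\mathcal Lx).
$$

If $y$ starts in the vacuum, the first register ends in the vacuum. Swapping the registers implements $x\mapsto\mathcal Lx$.

**Positive maps.** Let $\mathcal L$ be symmetric and positive definite, and let $c_{\mathcal L}$ denote multiplication by $e^{ix\cdot\mathcal Lx/2}$. Then

$$
e^{-i\pi n/4}\,c_{\mathcal L^{-1}}\mathcal F c_{\mathcal L}\mathcal F c_{\mathcal L^{-1}}\mathcal F^{-1}\Psi(x)=(\det\mathcal L)^{-1/2}\,\Psi(\mathcal L^{-1}x),
$$

where $n$ counts the target variables. This follows by diagonalizing $\mathcal L$ and evaluating a Fresnel integral.

**Heterodyne detection.** Given $\Psi(x)$, add a vacuum variable $y$ and shear it to $q=y+x$. Fourier transform $x$ to $p$ and multiply by $e^{ipq/2}$. With $\zeta=(q-ip)/\sqrt2$, the result is $(2\pi)^{-1/2}e^{-|\zeta|^2/2}\mathcal B\Psi(\zeta)$, where

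$$
\mathcal B\Psi(\zeta)=\pi^{-1/4}\int e^{-x^2/2+\sqrt2\zeta x-\zeta^2/2}\,\Psi(x)\,dx \tag{4}
$$

is the Bargmann transform [22]. We describe such an output by the function $\mathcal B\Psi$, viewed as an element of $L^2$ of the standard complex Gaussian measure.

## III. Rotating a dense array

**Lemma S3.** *Let a control string specify a real orthogonal $D\times D$ matrix $Q$. Consider $g$ blocks, each with state space $\mathrm{Sym}^t(\mathbb C^D\otimes\mathbb C^m)$. Then $Q\otimes I$ can be applied to all $gt$ particles, with negligible error, using $\tilde O(gt+\mathrm{mm}(D,gm))$ gates.*

*Proof.* Convert each block to occupation numbers by Lemma S1, and apply the Hermite transform to every mode. We obtain a wave function of a real $D\times gm$ matrix $X$, with energy $2^{O(L)}$.

The transform (4) sends the $n$th Hermite function to $\zeta^n/\sqrt{n!}$, and it commutes with orthogonal substitutions. The desired operation is therefore the substitution $X\mapsto QX$. Implement it by three shears and undo the conversions.

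Each shear costs one matrix product. By Lemma S2, its phase is needed only for $|x|\le2^{O(L)}$. An absolute constant $C_0$ therefore makes the control string sufficiently precise. ∎

## IV. A Gaussian instrument from one programmable rotation

The identities in this section come from the classical correspondence between Hardy spaces of the matrix ball, Laguerre functions on the positive cone, and Fock space [23]. We derive what we need and turn it into a circuit.

**Lemma S4.** *Let $A,B$ be independent $M\times M$ Gaussian matrices, and write $\Omega=\Omega_t$. The isometry*

$$
\psi\longmapsto\big[(A,B)\mapsto\Omega^{-1}(AB)^{\otimes t}\psi\big],\qquad\psi\in(\mathbb C^M)^{\otimes t}, \tag{5}
$$

*can be implemented on the grid with negligible error, leaving other ancillas in a fixed state. The circuit uses one call to $\mathrm{Rot}(M,t)$ and $\tilde O(M^\alpha)$ gates that act only on ancillas. The grid may have any $\operatorname{poly}(L)$ number of bits allowed by Lemma S2 and the Hermite transform.*

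*Proof.* Take a complex matrix register $Z$ in the vacuum. Take a Hermitian register $S$ in the vacuum displaced by $2^{2L}I$. Up to negligible error, the state $s(S)$ is supported on $S>0$.

**Extracting $ZZ^\dagger$.** Let $\mathcal T$ be the unitary induced by three successive substitutions,

$$
Z\leftarrow Z|S|^{-1/2},\qquad S\leftarrow ZSZ^\dagger,\qquad Z\leftarrow|S|^{-1/2}Z .
$$

Each is linear in its target and is controlled by the other register. The first and third are positive maps. By polar decomposition of $Z$, the second is a positive map followed by an orthogonal map on Hermitian matrices. Thus $\mathcal T$ takes a constant number of steps, whose phases cost $\tilde O(M^\alpha)$ gates. The derivative condition holds because inverses, square roots and polar factors have derivatives $R^{O(1)}$ on $D_R$.

Write the original $Z$ as $P^{1/2}W$, with $P=ZZ^\dagger$ and $W$ unitary. For $S>0$, the combined substitution is

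$$
(S,Z)\mapsto(P,Y),\qquad Y=WS^{-1/2}.
$$

For square complex matrices, $dZ=c\,dP\,dW$, where $dW$ is Haar measure. Likewise $dY=c\,d(S^{-1})\,dW$. The Jacobian therefore depends only on $S=(Y^\dagger Y)^{-1}$. Consequently,

$$
\mathcal T:\ s(S)f(ZZ^\dagger)\longmapsto f(P)\mathbf 1_{P>0}\;y(Y), \tag{6}
$$

where the function $y$ does not depend on $f$.

**The circuit.** Apply $\mathcal T$ and Fourier transform $P$ to a Hermitian variable $X$. Call $\mathrm{Rot}(M,t)$ with

$$
U(X)=(I-2iX)(I+2iX)^{-1}.
$$

Undo the Fourier transform and $\mathcal T$. Finally, apply heterodyne detection to the real and imaginary parts of $Z$, obtaining complex matrices $\zeta_1,\zeta_2$. Set

$$
A=(\zeta_1+i\zeta_2)/\sqrt2,\qquad B^T=(\zeta_1-i\zeta_2)/\sqrt2 .
$$

This is a unitary change of coordinates, so $A$ and $B$ are independent Gaussian matrices under the reference measure. The whole circuit has constantly many steps, and Lemma S2 applies.

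**Its action.** For a bounded scalar function $v$ on $\mathrm U(M)$, let $\Theta[v]$ be the output when the call to $\mathrm{Rot}$ is replaced by multiplication by $v(U(X))$. The map $\Theta$ is linear and bounded.

For a matrix $C$ with $\|C\|<1$, define

$$
\Gamma=(I+C)^{-1}(I-C),\qquad f_C(P)=\det(I+C)^{-M}e^{-\operatorname{tr}(\Gamma P)/2}.
$$

The Hermitian part of $\Gamma$ is positive definite, and $f_0(ZZ^\dagger)$ is the vacuum. The Wishart integral gives, with a constant independent of $C$,

$$
\begin{aligned}
\mathcal F(f_C\mathbf 1_{P>0})(X)&\propto\det(I+C)^{-M}\det(\Gamma+2iX)^{-M}\\
&=\det(I+2iX)^{-M}\det\big(I-CU(X)\big)^{-M}.
\end{aligned}
$$

By Eq. (6), multiplication by $\det(I-CU)^{-M}$ therefore turns the vacuum of $Z$ into $f_C(ZZ^\dagger)$ and restores $S$.

In the variables $A,B$, the kernel of Eq. (4) is proportional to

$$
\exp\big(-\tfrac12\operatorname{tr}Z^\dagger Z+\operatorname{tr}Z^\dagger A+\operatorname{tr}BZ-\operatorname{tr}AB\big).
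$$

Since $(I+\Gamma)/2=(I+C)^{-1}$, the Gaussian integral of this kernel against $f_C(ZZ^\dagger)$ is proportional to $e^{\operatorname{tr}(CAB)}$. The determinants cancel, and $C=0$ fixes the constant. Suppressing the fixed ancillas, we obtain

$$
\Theta\big[\det(I-CU)^{-M}\big]=e^{\operatorname{tr}(CAB)}.
$$

Expanding $\exp\big(M\sum_j\operatorname{tr}(CU)^j/j\big)$ by cycle type gives

$$
\det(I-CU)^{-M}=\sum_{t\ge0}\frac1{t!}\operatorname{tr}\big[\Omega_t(CU)^{\otimes t}\big].
$$

Replace $C$ by $e^{i\varphi}C$ and compare the $t$th Fourier coefficients in $\varphi$. This yields

$$
\operatorname{tr}\big(C^{\otimes t}\,\Theta[U^{\otimes t}]\,\Omega\big)=\operatorname{tr}\big(C^{\otimes t}(AB)^{\otimes t}\big),
$$

where $\Theta$ acts entrywise. Both $\Theta[U^{\otimes t}]\Omega$ and $(AB)^{\otimes t}$ take values in the commutant of $S_t$. The matrices $C^{\otimes t}$ span this algebra, and its trace pairing is nondegenerate. Hence $\Theta[U^{\otimes t}]=\Omega^{-1}(AB)^{\otimes t}$. ∎

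## V. Proof of Lemma 1: halving the dimension

Apply Lemma S4 $T$ times with fresh ancillas, where $T$ is a sufficiently large multiple of $L$. Put $\nu=2T$. The resulting amplitude is

$$
\Omega^{-T}G^{\otimes t}\psi,\qquad G=A_TB_T\cdots A_1B_1 .
$$

Under the reference measure, $G$ is a product of $\nu$ independent Gaussian matrices. Therefore

$$
\mathbb E(G^\dagger G)^{\otimes t}=\Omega_t^\nu. \tag{7}
$$

All operations, and the target projector, commute with $S_t$. We may thus assume that $\psi$ lies in a single isotypic component $\lambda$, of height $\ell\le M/4$. Write $\mathbb E_\psi$ and $\Pr_\psi$ for the actual distribution of the ancillas. Its density relative to the reference measure is $\|\Omega^{-T}G^{\otimes t}\psi\|^2$.

**The lower half of the spectrum is small.** Let $x_1\ge\dots\ge x_M$ be the eigenvalues of $GG^\dagger$. The reference law of $G$ is invariant under right multiplication by unitaries. By Schur's lemma, the actual law of $x$ has density

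$$
\frac{s_\lambda(x)}{s_\lambda(1^M)\,\Omega_\lambda^\nu},
$$

where $s_\lambda$ is the Schur polynomial. Equation (7), in every degree, also gives $\mathbb E\,s_\mu(x)=s_\mu(1^M)\Omega_\mu^\nu$ for each diagram $\mu$ of height at most $M$.

Set $q=M/2+1$, $r=q-\ell$ and $a=M-\ell$. Let $\mu$ be $\lambda$ with one box added in each of the rows $\ell+1,\dots,q$. We claim that

$$
s_\mu(x)\ge2^{-M}x_q^{\,r}s_\lambda(x),\qquad s_\mu(1^M)\le2^Ms_\lambda(1^M). \tag{8}
$$

For the first inequality, take a semistandard tableau of shape $\lambda$. Add to its first column the $r$ smallest elements of $\{1,\dots,q\}$ that this column does not contain, and sort the column. Its first $\ell$ entries can only decrease, so the result is semistandard of shape $\mu$. The weight is multiplied by at least $x_q^r$. Each resulting tableau has at most $2^M$ preimages, since a preimage is determined by its first column. The second inequality follows from Pieri's rule, which gives $s_\mu(1^M)\le\binom Mr s_\lambda(1^M)$.

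By the arithmetic–geometric mean inequality and $a\ge3M/4$,

$$
\frac{\Omega_\mu}{\Omega_\lambda}=\prod_{i=\ell+1}^{q}(M+1-i)\le\Big(\frac{a+M/2}{2}\Big)^r\le\Big(\frac{5a}6\Big)^r .
$$

Together with Eq. (8), this gives $\mathbb E_\psi x_q^r\le4^M(5a/6)^{\nu r}$. Since $r\ge M/4$, Jensen's inequality yields $\mathbb E_\psi x_q\le256\,(5a/6)^\nu$. With $\theta=(11a/12)^\nu\ge1$, we conclude that

$$
\Pr\nolimits_\psi(x_q>\theta)\le256\,(10/11)^\nu. \tag{9}
$$

**Finding the dominant subspace.** We use a randomized range finder [24]. Prepare two further vacuum registers, representing independent $M\times M/2$ Gaussian matrices $\Xi_1,\Xi_2$. Put $H=(I+GG^\dagger)^{1/2}$.

Let $W_1$ be the polar factor of $H\Xi_1$, and set $\Pi=W_1W_1^\dagger$. Let $W_2$ be the polar factor of $(I-\Pi)\Xi_2$. Then $W=[W_1\ W_2]$ is unitary. The last operation of the circuit applies $(W^\dagger)^{\otimes t}$. It remains to show that, just before this call, all registers lie in the range of $\Pi$.

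Let the rows of $F$ be the adjoints of the top $M/2$ eigenvectors of $H$. Given $G$, the matrix $F\Xi_1$ is a square Gaussian matrix. Except with negligible probability, $\|\Xi_1\|$ and $\|(F\Xi_1)^{-1}\|$ are at most $2^L$. Now

$$
(I-\Pi)H=(I-\Pi)H\big(I-\Xi_1(F\Xi_1)^{-1}F\big),
$$

and the last factor has range in $\ker F$. On $\ker F$, the norm of $H$ is $\sqrt{1+x_q}$. Since $GG^\dagger\le H^2$, Eq. (9) shows that outside an event of negligible probability,

$$
G^\dagger(I-\Pi)G\le2^{4L+3}\,\theta\,I. \tag{10}
$$

The probability that Eq. (10) holds and the last register lies outside the range of $\Pi$ is at most

$$
\begin{aligned}
&2^{4L+3}\theta\,\big\langle\psi\big|\,\Omega_t^{-T}\,\mathbb E\big[(G^\dagger G)^{\otimes(t-1)}\otimes I\big]\,\Omega_t^{-T}\big|\psi\big\rangle\\
&\qquad=2^{4L+3}\theta\,\langle\psi|(M+J_t)^{-\nu}|\psi\rangle\ \le\ 2^{4L+3}(11/12)^\nu .
\end{aligned}
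$$

Here we used Eqs. (3) and (7). The same bound holds for each register. A union bound makes the total failure probability negligible when $\nu$ is a large enough multiple of $L$.

**Precision and cost.** The amplitude is homogeneous of degree $t$ in each $A_i$ and each $B_i$. Thus $\mathbb E_\psi\|A_i\|_F^2=\mathbb E_\psi\|B_i\|_F^2=M^2+t$. Except with negligible probability, all these matrices and $\Xi_2$ have norm at most $2^L$, so $\|G\|\le2^{O(L^2)}$.

The smallest singular values of $H\Xi_1$ and $(I-\Pi)\Xi_2$ are also at least $2^{-L}$, except with negligible probability. For the first matrix this follows from $H\ge I$ and the bound on $(F\Xi_1)^{-1}$. The second is a square Gaussian matrix in coordinates on $\ker\Pi$.

On this event, $W$ is a locally $2^{O(L^2)}$-Lipschitz function of the ancilla variables. A grid with $\Theta(L^2)$ bits per variable therefore changes $W^{\otimes t}$ negligibly. Computing $W$ takes $\tilde O(M^\alpha)$ gates, and the circuit makes $T+1=O(L)$ calls to $\mathrm{Rot}(M,t)$.

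With ideal calls, the grid circuit commutes exactly with permutations of the $t$ registers, because it touches them only through tensor powers. ∎

## VI. Proof of Theorem 1: packing and recursion

### Random batches have small height

**Lemma S5.** *Take any state of $N\ge2D^2$ registers of dimension $D$. The Young diagram of a uniformly random subset of $t$ registers has height at least $q$ with probability at most $(2e^2t/q^2)^q$.*

*Proof.* We may assume $q\le\min(D,t)$. For a set $\mathsf S$ of registers, let $\mathcal A_{\mathsf S}$ be the antisymmetric projector. If $|\mathsf S|=i-1<q$ and $l\notin\mathsf S$, then

$$
\mathcal A_{\mathsf S\cup\{l\}}=\frac1i\Big(I-\sum_{j\in\mathsf S}(j\ l)\Big)\mathcal A_{\mathsf S}.
$$

For each $j\in\mathsf S$, Eq. (3) gives $\sum_{l\notin\mathsf S}(j\ l)\ge-D$. The sum of these operators over $j$ commutes with $\mathcal A_{\mathsf S}$. Averaging over $l$ gives

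$$
\mathbb E_l\,\mathcal A_{\mathsf S\cup\{l\}}\le\frac1i\Big(1+\frac{(i-1)D}{N-i+1}\Big)\mathcal A_{\mathsf S}\le\frac2i\,\mathcal A_{\mathsf S}.
$$

So a random set of $q$ registers is antisymmetric with probability at most $2^q/q!$.

Within a batch of $t$ registers, $\sum_{|\mathsf S|=q}\mathcal A_{\mathsf S}$ is central in the group algebra of $S_t$. In an irreducible representation of height at least $q$, these projectors are nonzero, and their ranges span the representation. Their sum has trace at least the dimension, so it is a scalar that is at least one. The required probability is therefore at most

$$
\binom tq\frac{2^q}{q!}\le\Big(\frac{2e^2t}{q^2}\Big)^q.\qquad∎
$$

### Preparing the input

Append to each qudit the state $(|0\rangle-i|1\rangle)/\sqrt2$. On the resulting subspace, $U$ is implemented by the real orthogonal matrix

$$
\operatorname{Re}U\otimes I+\operatorname{Im}U\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
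$$

Add one more basis vector on which this matrix acts trivially. Call the resulting matrix $Q$ and its dimension $D=2d+1$. Dummy registers placed in the extra basis state are unchanged by $Q$, so we may pad the input freely.

Fix a batch size $t=4^s\le d^2$. Pad $N$ to a multiple of $t$ that is at least $2D^2$. This adds $O(d^2)$ registers.

Use Lemma S1 to prepare the uniform superposition over $S_N$, and permute the registers controlled on it. Divide the registers into consecutive batches of size $t$. Within each batch, form nested *groups* of sizes $4^j$, for $0\le j\le s$. Set

$$
m_j=2^{j+1}L,\qquad M_j=4m_{j-1}=2m_j .
$$

By Lemma S5 and $L\ge8$, any given group of size $4^j$ has height exceeding $M_j/4=2^jL$ with probability at most $4^{-L}$.

### Packing one batch

Call the $D$-dimensional state of a register its *color*. Attach position labels and symmetrize by Lemma S1:

$$
|x_1,\dots,x_t\rangle\mapsto\frac1{\sqrt{t!}}\sum_{\pi\in S_t}\pi\,|(x_1,1),\dots,(x_t,t)\rangle .
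$$

This isometry commutes with applying $Q$ to all colors.

After level $j$, a label will consist of the index of a group of size $4^j$ and a *column* in $\mathbb C^{m_j}$. At level zero, the group index is the position and the column is a fixed basis vector. To pass from level $j-1$ to level $j$, do the following.

1. Regard the last two bits of the group index as part of the column, which now has dimension $M_j$. Each new group contains exactly $4^j$ particles.
2. Stably sort the particles by group, retaining the original string of group indices as a control.
3. Apply Lemma 1 to the column registers of each group.
4. Undo the sort.

The circuit in step 3 commutes with permutations within each group. Hence the whole level commutes with permutations of the $t$ particles, and the state remains symmetric. The level also commutes with applying $Q$ to all colors.

We must check the height condition in step 3. After sorting, each group is symmetric under simultaneous permutations of colors and columns. A permutation of its columns therefore acts as the inverse permutation of its colors. Isotypic projectors of $S_{4^j}$ are invariant under inversion, so the columns and the colors have the same Young diagram.

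The projector onto a given color diagram of this group commutes with all earlier levels. Indeed, those levels change neither the colors nor the membership of this group. Under the initial symmetrization, it corresponds to the same projector on the original registers of the group. Its distribution is thus the one bounded by Lemma S5.

It follows that each level leaves all columns in $\mathbb C^{m_j}$, up to negligible error. Formally, we insert the projector onto these columns after each level. These projectors preserve the symmetries just used and cannot increase the weight of an excluded diagram, so the errors add.

After level $s$, each batch lies in $\mathrm{Sym}^t(\mathbb C^D\otimes\mathbb C^{m_s})$, possibly entangled with ancillas. Apply Lemma S3 to all batches together. Then reverse the packing and the controlled permutation. Both commute with $Q$ acting on all colors, so the net operation is $Q^{\otimes N}$ and all ancillas are restored. This implements $\mathrm{Rot}(d,N)$ with negligible error, given ideal calls in the smaller dimensions.

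### Gate count

Let $c(d,N)$ be the gate count. There are $(N/t)m_s=2LN/\sqrt t$ columns in total. For the padded value of $N$, the construction gives

$$
c(d,N)\le L^{O(1)}\Big[N+\sum_{j=1}^s\frac N{4^j}\big(c(M_j,4^j)+M_j^\alpha\big)+\mathrm{mm}\big(D,2LN/\sqrt t\big)\Big]. \tag{11}
$$

The exponent of $L$ does not depend on the recursion depth.

**Part (a).** We prove by induction on $d$ that

$$
c(d,N)\le\beta\,(N+d^2)\,d^{\alpha-2}
$$

for some $\beta=\operatorname{poly}(L)\ge1$. Suppose this holds in the dimensions $M_j$. Since $M_j^2=16L^24^j$, the $j$th summand in Eq. (11) is $O(L^2\beta NM_j^{\alpha-2})$. Using Eq. (1) and accounting for padding, we obtain

$$
c(d,N)\le L^{a_0}(N+d^2)\Big[\beta M_s^{\alpha-2}\,\mathbf 1_{s\ge1}+\frac{d^{\alpha-1}}{\sqrt t}\Big] \tag{12}
$$

for a constant $a_0$.

Put $\Lambda=(2L^{a_0})^{1/(\alpha-2)}$. Choose the largest $s\ge1$ with $M_s\le d/\Lambda$, or take $s=0$ if there is none. All recursive calls then have dimension below $d$, and $s=0$ makes no recursive calls. In either case, $\sqrt t\ge d/(8L\Lambda)$.

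With $\beta=16L^{a_0+1}\Lambda$, each of the two terms in Eq. (12) contributes at most $\tfrac12\beta(N+d^2)d^{\alpha-2}$. This closes the induction. Taking $\alpha=\omega+\eta$ proves part (a).

**Part (b).** At the top level, let $t$ be the largest power of four with $\sqrt t\le d^{1/(\alpha-1)}$. Implement all inner calls by part (a). The sum in Eq. (11) is then

$$
\tilde O\big(Nt^{(\alpha-2)/2}\big)=\tilde O\big(Nd^{(\alpha-2)/(\alpha-1)}\big).
$$

Pad $N$ to at least $D^{\kappa+1}$, with $\kappa$ from Eq. (2). The last term of Eq. (11) becomes

$$
\tilde O\big(Nd^{1+\eta'}/\sqrt t\big)=\tilde O\big(Nd^{(\alpha-2)/(\alpha-1)+\eta'}\big).
$$

Choose $\alpha-\omega$ and $\eta'$ small enough that the exponent is at most $\gamma+\eta$, and take $k=\kappa+1$.

In both parts, the number of nodes in the recursion is bounded by the gate count. Each node contributes a negligible error, so the total is at most $\delta$ by Sec. I. ∎

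## VII. Proof of Theorem 2: general instruments

Include $\log K$ in $L$, and pad $K$ to a power of two with zero matrices. We use the binary-tree decomposition of a measurement [25].

Polar decomposition of its two halves writes any isometry $W:\mathbb C^d\to\mathbb C^{2^i}\otimes\mathbb C^d$, with $i\ge1$, as

$$
W=|0\rangle\otimes W_0R_0+|1\rangle\otimes W_1R_1 .
$$

Here $W_0,W_1$ are isometries into $\mathbb C^{2^{i-1}}\otimes\mathbb C^d$, and $R_0,R_1$ are $d\times d$ matrices with $R_0^\dagger R_0+R_1^\dagger R_1=I$. Iterating expresses $V$ as $\log_2K+1$ layers. Each layer applies one of at most $K$ precomputed unitaries of dimension at most $2d$, selected by the earlier outcome bits.

To apply one layer to all $N$ copies, coherently sort them by these bits. Place copies with equal controls into batches of size $N_0=\lceil d^k\rceil$, where $k\ge2$ is the constant from Theorem 1(b). At most $\lceil N/N_0\rceil+K$ batches are needed. Fill empty slots with dummies in an extra basis state on which every unitary acts trivially.

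Load each batch's matrix by a shared lookup and apply Theorem 1(b). Then erase the matrices and undo the routing. This is possible because both are functions of the unchanged control bits.

Routing and lookups cost $\tilde O(N+KN_0)$ gates, and the rotations cost $\tilde O((N+KN_0)d^{\gamma+\eta})$. Summing over the layers proves the theorem. ∎

## VIII. Proof of Proposition 1: the converse

Let $\phi$ be the unit vector in $\mathbb C^{2d}\otimes\mathbb C^{2d}$ whose coefficient matrix is $(B\oplus I)/\sqrt{2d}$. It can be prepared by $O(\log d)$ layers of controlled rotations and phases, with angles taken from a table computable in $\tilde O(d^2)$ gates [26]. With shared lookups, $N=O(d^2/\epsilon^2)$ copies cost $\tilde O(d^2)$ gates for fixed $\epsilon$.

Apply $A\oplus I$ to the first factor of every copy. This takes $O(\epsilon^{-2})$ calls to $\mathrm{Rot}(2d,4d^2)$. We now have $N$ copies of the vector $\psi$ with coefficient matrix $(AB\oplus I)/\sqrt{2d}$.

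Convert $\psi^{\otimes N}$ to occupation numbers, apply the Hermite transform, and perform heterodyne detection. This implements Hayashi's pure-state measurement [27] with $\tilde O(N+d^2)$ gates. The Bargmann function is $(\zeta\cdot\psi)^N/\sqrt{N!}$. Hence the conjugated outcome has the form $z\psi+g$, where $|z|^2$ has the Gamma distribution with shape $N+1$, and $g$ is standard Gaussian on $\psi^\perp$.

Since $\mathbb E\|g\|^2=4d^2-1$, a large enough constant in $N$ makes the normalized outcome lie within any prescribed multiple of $\epsilon$ of $e^{i\varphi}\psi$, with probability at least $2/3$. The trace of its lower diagonal block determines $e^{i\varphi}$ to the same order of accuracy. Remove this phase and multiply the upper diagonal block by $\sqrt{2d}$. The result $C$ satisfies

$$
\|C-AB\|_F\le\epsilon\sqrt d=\epsilon\|AB\|_F.\qquad∎
$$
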